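# Sharp Delay-Mismatch Margins for Model Validity in Delay Compensated Control of the Stefan Problem

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines how much delay mismatch the delay compensated controller of Koga, Bresch-Pietri and Krstic tolerates before the liquid in the one-dimensional one-phase Stefan problem falls below the melting temperature. The delays are constant, and the heat flux is allowed to become negative. For fixed admissible data and a fixed plant delay, the tolerated mismatches form, asymptotically as the gain $c\to\infty$, an interval of size $c^{-3/2}$. Both endpoints are identified. Their ratio is universal: underestimating the delay is tolerated about 6.66 times better than overestimating it, the opposite of the conjectured ordering. For zero past input we also give an exact criterion at every gain, uniform over liquid layers of a given minimal thickness. In that case we find the exact region where the flux stays nonnegative. This region favors overestimation and is exponentially thin in the gain.

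**Keywords:** Stefan problem, distributed parameter systems, time delay systems, predictor feedback, state constraints

## 1 Introduction

### 1.1 Background

The one-phase Stefan problem describes melting by a heat equation in the liquid, coupled to an ODE for the liquid-solid interface. The model is meaningful only while the liquid stays above the melting temperature, and a feedback law must respect this constraint.

Boundary controllers have been obtained by enthalpy methods [3] and by backstepping [2], with extensions to sampled data [4], actuator dynamics [5] and trajectory tracking [6]. The designs in [2, 4, 5, 6] enforce the constraint by keeping the heat input nonnegative. This condition is sufficient but not necessary. For instance, the simulation in [6] has a reference flux that is slightly negative at times, while the reference temperature satisfies the constraint.

For plants with input delay, the stability of predictors [7] under delay mismatch has been studied by spectral [8] and Lyapunov [9] methods. Sufficient conditions for the safety of ODE systems under prediction errors are given in [10].

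The closest work is that of Koga, Bresch-Pietri and Krstic [1], who designed a delay compensated controller for the Stefan problem. Their robustness theorem concerns sufficiently small gain or mismatch. It gives no sharp threshold, and it also proceeds through positivity of the input. From simulations, they conjectured that model validity is more sensitive to underestimating the delay than to overestimating it.

### 1.2 Results and contributions

We ask: *how large is the mismatch margin of the temperature constraint itself, and how does it compare with the margin for positivity of the input?* Under Assumptions 1–3 below, we answer this by:

- proving that, for fixed data and plant delay $\tau$, the two margins are asymptotic to $A_{\rm u}c^{-3/2}$ (underestimation) and $A_{\rm o}c^{-3/2}$ (overestimation), with $A_{\rm u}/A_{\rm o}\approx6.66$ (Theorem 2);
- proving that every solution which satisfies the constraint converges exponentially, and reducing the constraint, for zero past input and all layers of a given minimal thickness, to the sign of one linear convolution (Theorem 1);
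- and finding, for zero past input, the exact margins for positivity of the input, which are $e^{-c\tau}/c$ (overestimation, when $c\tau e^{c\tau}\ge1$) and asymptotically $e^{-c\tau-1}/(c^2\tau)$ (underestimation) (Theorem 3).

The conjectured ordering is thus false at high gain for every fixed admissible datum. It is true, for zero past input, when validity is required for arbitrarily thin liquid layers.

### 1.3 Organization

Sections 2 and 3 present the model and the main results. Section 4 derives formulas for the closed loop. Theorem 1 is proved in Sections 5 and 6, and Theorem 2 in Section 7. Section 8 treats positivity of the input. A numerical example and conclusions follow in Sections 9 and 10.

## 2 Description of the Physical Process

The liquid occupies $[0,s(t)]$, and the solid beyond it is at the melting temperature $T_{\rm m}$. With an actuator delay $\tau>0$, the model of [1] is
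$$T_t=\alpha T_{xx},\quad -kT_x(0,t)=q_{\rm c}(t-\tau),\quad T(s(t),t)=T_{\rm m},\quad \dot s=-\beta T_x(s(t),t).$$
We divide lengths by $\sqrt\alpha$, keep the time variable, and set $u=\beta(T-T_{\rm m})/\alpha$ and $q=\beta q_{\rm c}/(k\sqrt\alpha)$. Then
$$
\begin{aligned}
&u_t=u_{xx},\quad 0<x<s(t),\qquad -u_x(0,t)=f(t):=q(t-\tau),\\
&u(s(t),t)=0,\qquad \dot s(t)=-u_x(s(t),t),
\end{aligned}\tag{1}
$$
with $u(\cdot,0)=u_0$, $s(0)=s_0$, and $q(t)=\psi(t)$ for $t<0$.

**Assumption 1.** $s_0>0$, $u_0\in C^1[0,s_0]$, $u_0\ge0$ and $u_0(s_0)=0$.

**Assumption 2.** The past input $\psi$ is nonnegative and piecewise $C^1$, with bounded support. We set $\psi=0$ on $[0,\infty)$.

For a piecewise continuous flux of either sign, (1) has a unique classical solution on a maximal interval $[0,t^*)$. If $t^*<\infty$, then $\liminf s=0$ or $\limsup|\dot s|=\infty$ as $t\to t^*$ [13, 14]. We call the solution **valid** if
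$$u(x,t)\ge0\qquad\text{for }0\le x\le s(t),\ 0\le t<t^*.\tag{2}$$

## 3 Control Problem Statement

Let $U(t)=\int_0^{s(t)}u\,dx$. The energy $E=U+s$ satisfies $\dot E=f$. Given a setpoint $s_{\rm r}$, a gain $c>0$ and a delay estimate $D\ge0$, the controller of [1] is
$$q(t)=c\Big(s_{\rm r}-E(t)-\int_{t-D}^tq(\sigma)\,d\sigma\Big),\qquad t\ge0.\tag{3}$$
The mismatch is $\Delta=\tau-D$, so $\Delta>0$ means that the delay is underestimated. Put
$$G_D=s_{\rm r}-E(0)-\int_{-D}^0\psi\,dt,\qquad G=G_\tau .$$
Since $D$ will vary, we impose the setpoint restriction of [1] with the whole past input.

**Assumption 3.** $G_\infty>0$.

Data $(u_0,s_0,\psi,s_{\rm r})$ satisfying Assumptions 1–3 are called **admissible**. In convolutions, Laplace transforms and norms, functions of time are set to zero for $t<0$. Let $h$ solve
$$\dot h(t)=-ch(t)+ch(t-D)-ch(t-\tau),\qquad h(0)=c,\quad h=0\text{ on }(-\infty,0),\tag{4}$$
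and define
$$K_\ell(t)=\frac2\ell\sum_{n\ge0}e^{-(n+1/2)^2\pi^2t/\ell^2}.$$

**Theorem 1.** *Let $c>0$, $\tau>0$ and $D\ge0$.*

*(a) If the solution of (1), (3) with admissible data is valid, then it is global, $\dot s\ge0$ and $s\le s_{\rm r}$. Moreover, $\|u(\cdot,t)\|_{H^1(0,s(t))}+|s(t)-s_{\rm r}|+|q(t)|$ tends to zero exponentially.*

*(b) For each $\ell>0$ the following are equivalent:*

1. *the solution is valid for all admissible data with $\psi=0$ and $s_0\ge\ell$;*
2. *the solution is valid for $\psi=0$, $u_0=0$, $s_0=\ell$ and all $s_{\rm r}>\ell$;*
3. *$(K_\ell*h)(t)\ge0$ for all $t\ge0$.*

The main result involves the function
$$\varphi(r)=\int_0^r\frac{(1-\sigma)e^{-\sigma}}{\sqrt{\pi(r-\sigma)}}\,d\sigma\quad(r>0),\qquad\varphi(r)=0\quad(r\le0),\tag{5}$$
and the constants $\kappa_{\rm o}=\max\varphi$ and $\kappa_{\rm u}=-\min\varphi$. Appendix A proves that $0<\kappa_{\rm u}<\kappa_{\rm o}$. Numerically, $\kappa_{\rm o}\approx0.4135$ and $\kappa_{\rm u}\approx0.0621$.

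**Theorem 2.** *Fix $\tau>0$ and admissible data. Let $u^c$ be the solution with gain $c$ and $D=\tau$. Then $\theta=\lim_{c\to\infty}u^c(0,2\tau)$ exists, and $\theta\ge GK_{s_0}(\tau)>0$. Set*
$$A_{\rm u}=\frac{\theta}{G\kappa_{\rm u}},\qquad A_{\rm o}=\frac{\theta}{G\kappa_{\rm o}}.$$
*For every $\varepsilon>0$ there is $c_\varepsilon$ such that, for all $c\ge c_\varepsilon$ and all $D\ge0$, the solution of (1), (3) is*

- *valid if $-A_{\rm o}+\varepsilon\le c^{3/2}\Delta\le A_{\rm u}-\varepsilon$;*
- *not valid if $c^{3/2}\Delta\le-A_{\rm o}-\varepsilon$ or $c^{3/2}\Delta\ge A_{\rm u}+\varepsilon$.*

The ratio $A_{\rm u}/A_{\rm o}=\kappa_{\rm o}/\kappa_{\rm u}\approx6.66$ is independent of the material, the delay and the data.

The exponent has a simple origin. At high gain, the controller injects the energy $G$ in a pulse of duration $1/c$. A mismatch leaves an echo of this pulse, of height proportional to $c^2\Delta$, which reaches the boundary at time $2\tau$. The echo changes the boundary temperature by an amount proportional to $c^{3/2}\Delta$, and this competes with the temperature $\theta$ that remains there.

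The two theorems are proved through Sections 4–7.

## 4 Representation of the Closed-Loop System

### 4.1 Control input

As observed in [1], the identity $\dot E=f$ makes (3) a closed linear equation for $q$. Namely, $q$ satisfies the differential equation in (4) with $q(0)=cG_D$ and history $\psi$. This defines $q$ for all $t\ge0$. For $t\ge0$ let
$$e_c(t)=ce^{-ct},\qquad\rho(t)=e_c(t-D)-e_c(t-\tau),\qquad w(t)=\psi(t-D)-\psi(t-\tau),$$
where $e_c=0$ for $t<0$. Variation of constants gives
$$h=\sum_{n\ge0}\rho^{*n}*e_c,\qquad q=G_Dh+w*h,\tag{6}$$
$$\hat q(p)=\frac{c\,(G_D+\hat w(p))}{\chi(p)},\qquad\chi(p)=p+c-ce^{-pD}+ce^{-p\tau}.\tag{7}$$
Note that $\chi(p)>0$ for real $p\ge0$.

### 4.2 Boundary temperature

Define
$$\Gamma_L(x,t)=\frac1{\sqrt{\pi t}}\sum_{j\in\mathbb Z}(-1)^je^{-(x-2jL)^2/4t},\qquad\Gamma_\infty(x,t)=\frac{e^{-x^2/4t}}{\sqrt{\pi t}}.$$
The function $\Gamma_L$ is the heat kernel on $[0,L]$ with its source at $0$, a Neumann condition at $0$ and a Dirichlet condition at $L$. Hence $0\le\Gamma_L\le\Gamma_\infty$ on $[0,L]$, and $\Gamma_L(0,\cdot)=K_L$. We write $N(t)=K_\infty(t)=(\pi t)^{-1/2}$.

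**Lemma 1.** *Let $t_1<t^*$. Suppose that $f\ge0$ on $[0,t_1]$, or that $u(0,\cdot)\ge0$ on $[0,t_1]$. Then the following hold for $0<t\le t_1$.*

*(a) $u\ge0$ and $0\le\dot s\le M:=\max\{\|u_0'\|_\infty,\sup_{[0,t_1]}|f|\}$.*

*(b) If $0<\ell\le s_0$, then $u(0,t)\ge(K_\ell*q)(t-\tau)$. The inequality is strict if $u(\ell,\sigma)>0$ for some $\sigma\in(0,t)$.*

*(c) If $s(t_1)\le L\le\infty$, then*
$$u(0,t)=(K_L*f)(t)+\int_0^{s_0}\Gamma_L(x,t)u_0\,dx-\int_0^t\Gamma_L(s(\sigma),t-\sigma)\dot s(\sigma)\,d\sigma.\tag{8}$$

*Proof.* The maximum principle and Hopf's lemma give $u\ge0$, and hence $\dot s\ge0$. Comparison with the stationary function $M(s(t)-x)$ up to time $t$ gives $\dot s(t)\le M$.

For (b), let $v$ solve the heat equation on $[0,\ell]$ with flux $f$ at $x=0$, zero value at $x=\ell$, and zero initial value. Then $v(0,t)=(K_\ell*f)(t)\ge(K_\ell*q)(t-\tau)$, since $\psi\ge0$. The even extension of $u-v$ solves the heat equation on $(-\ell,\ell)$ with nonnegative initial and lateral values. The weak and strong maximum principles give the two claims.

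For (c), the derivative of $\int_0^{s(\sigma)}\Gamma_L(x,t-\sigma)u(x,\sigma)\,dx$ in $\sigma$ equals $K_L(t-\sigma)f(\sigma)-\Gamma_L(s(\sigma),t-\sigma)\dot s(\sigma)$. Integrate over $(0,t)$. ∎

By (a), a valid solution is global. A solution that is not valid has a **failure time**
$$t_{\rm f}=\inf\{t:u(0,t)<0\}<t^*.$$
Since $\psi\ge0$ and $q(0)>0$, we have $t_{\rm f}>\tau$. Also $u(0,t_{\rm f})=0$, and Lemma 1 applies with $t_1=t_{\rm f}$.

## 5 Stability Analysis

This section proves Theorem 1(a). We use two classical facts.

- *Landau's theorem* [15, Ch. II]: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, then that real point is a singularity of the transform.
- *Spectral expansion* [16]: a solution $q$ of a linear autonomous retarded equation is the sum of the residues of $e^{pt}\hat q(p)$ at its finitely many poles in $\operatorname{Re}p\ge0$, plus an exponentially decaying term.

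### 5.1 Convergence of the input

Let the solution be valid, and put $f_0(t)=\psi(t-\tau)$. Then $E\ge0$ and
$$\hat E(p)=\big(E(0)+\hat f_0(p)+e^{-p\tau}\hat q(p)\big)/p.$$
By (7), $\hat q$ has no pole on $[0,\infty)$. Landau's theorem shows that $\hat E$ converges for $\operatorname{Re}p>0$, and
$$|\hat E(\sigma+i\omega)|\le\hat E(\sigma)=O(1/\sigma)\qquad\text{as }\sigma\downarrow0.$$
Thus any pole of $\hat q$ in $\operatorname{Re}p\ge0$ is simple, purely imaginary and nonzero. By the spectral expansion, $E$ is bounded. Hence $s$ and $U$ are bounded, and $\dot s\in L^1(0,\infty)$.

Integration by parts gives the moment identity
$$\frac d{dt}\Big(\frac12\int_0^{s}x^2u\,dx+\frac{s^3}6\Big)=U,\tag{9}$$
so $U\in L^1(0,\infty)$. Since $q(t)=\dot U(t+\tau)+\dot s(t+\tau)$, we obtain
$$\hat q(p)=\int_0^\infty e^{-pt}\big(pU(t+\tau)+\dot s(t+\tau)\big)dt-U(\tau),\qquad\operatorname{Re}p>0.\tag{10}$$
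The right side is locally bounded up to the imaginary axis, so $\hat q$ has no poles there either. Therefore $q$ and $\dot q$ decay exponentially. By (3), so does $E-s_{\rm r}$. As $s$ is nondecreasing and $s\le E$, we get $s\le s_{\rm r}$.

### 5.2 Convergence of the temperature and the interface

For $t>\tau$, with $L^2(0,s(t))$ norms, (1) gives
$$\frac d{dt}\frac{\|u\|^2}2=-\|u_x\|^2+fu(0,t),\qquad\frac d{dt}\frac{\|u_x\|^2}2=-\|u_{xx}\|^2-\frac{\dot s^3}2+fu_t(0,t).$$
Let
$$V=\tfrac12\|u\|^2+\tfrac12\|u_x\|^2-fu(0,t)+s_{\rm r}f^2.$$
The inequalities $u(0,t)^2\le s_{\rm r}\|u_x\|^2$ and $\|u\|\le s_{\rm r}\|u_x\|$ imply $\frac14\|u\|_{H^1}^2\le V\le C(\|u_x\|^2+f^2)$. Since $\dot s\ge0$, Young's inequality gives
$$\dot V\le-\|u_x\|^2+(f-\dot f)u(0,t)+2s_{\rm r}f\dot f\le-b_0V+C(f^2+\dot f^2)$$
for some $b_0>0$. Hence $\|u\|_{H^1}$ decays exponentially, and so does $s-s_{\rm r}=E-s_{\rm r}-U$. This proves Theorem 1(a).

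Now (9) gives $\int_0^\infty U\,dt\le s_{\rm r}^3/6$. Also $U(\tau)\le E(\tau)<s_{\rm r}$. Thus (10) yields a bound, independent of $c$ and $D$, for every valid solution:
$$|\hat q(p)|\le 2s_{\rm r}+|p|s_{\rm r}^3/6,\qquad\operatorname{Re}p>0.\tag{11}$$

## 6 Physical Constraints

### 6.1 Proof of Theorem 1(b)

Here $q=Gh$. Statement 1 clearly implies statement 2.

Assume statement 2. Theorem 1(a) gives $s\le s_{\rm r}$, so (8) with $L=s_{\rm r}$ yields
$$0\le u(0,t+\tau)\le G\,(K_{s_{\rm r}}*h)(t).$$
Divide by $G$ and let $s_{\rm r}\downarrow\ell$. Since $K_L\le N$, dominated convergence gives statement 3.

Assume statement 3, and suppose that a solution with $\psi=0$ and $s_0\ge\ell$ has a failure time. The flux is positive just after $\tau$. At such times $\sigma$, the strong maximum principle and Hopf's lemma give $s(\sigma)>s_0$ and $u(\ell,\sigma)>0$. Lemma 1(b) then gives $u(0,t_{\rm f})>0$, a contradiction. ∎

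### 6.2 An explicit sufficient condition

Let $\lambda=\pi^2/(4\ell^2)$ and assume $\nu:=c-\lambda>0$. Put $\tau_1=\min\{D,\tau\}$, $\tau_2=\max\{D,\tau\}$ and $Y=K_\ell*e_c$. Since
$$e^{\lambda t}K_\ell(t)=\frac2\ell\sum_{n\ge0}e^{-n(n+1)\pi^2t/\ell^2},$$
comparison with a Gaussian integral gives $2/\ell\le e^{\lambda t}K_\ell\le2/\ell+N$. Using $e^{\lambda t}e_c=(c/\nu)e_\nu$ and (A1), we obtain
$$\frac{2c}{\nu\ell}(1-e^{-\nu t})\le e^{\lambda t}Y(t)\le\frac c\nu\Big(\frac2\ell+\min\Big\{\frac{2\sqrt\nu}3,\frac2{\sqrt{\pi t}}\Big\}\Big).\tag{12}$$

Write $\|g\|_\lambda=\int_0^\infty e^{\lambda t}|g|$, for measures as well as functions. This norm is submultiplicative under convolution. The function $\rho$ vanishes before $\tau_1$, and $|\rho|\le c$ on $[\tau_1,\tau_2]$. Afterwards, $|\rho(t)|=(1-e^{-c|\Delta|})e_c(t-\tau_2)$. Hence
$$\|\rho\|_\lambda\le R:=c|\Delta|\,(1+c/\nu)\,e^{\lambda\tau_2}.\tag{13}$$

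**Proposition 1.** *If $c>\lambda$ and*
$$R\le\frac{1-e^{-\nu\tau_1}}{2+\ell\sqrt\nu/3},\tag{14}$$
*then the solution is valid for all admissible data with $\psi=0$ and $s_0\ge\ell$.*

*Proof.* By (6), $K_\ell*h=\sum_{n\ge0}\rho^{*n}*Y$. This equals $Y\ge0$ for $t\le\tau_1$. For $t\ge\tau_1$, (12)–(14) give
$$e^{\lambda t}(K_\ell*h)(t)\ge\frac{2c}{\nu\ell}\Big(1-e^{-\nu\tau_1}-\frac R{1-R}\Big(1+\frac{\ell\sqrt\nu}3\Big)\Big)\ge0.$$
Apply Theorem 1(b). ∎

## 7 Robustness to Delay Mismatch under High Gain

This section proves Theorem 2. Take $\ell=s_0$ in Section 6.2, and put $\eta=c^{3/2}\Delta$. Since $(e_c*e_c)(t)=c^2te^{-ct}$, a change of scale in (5) gives $(N*e_c*e_c)'(t)=c^{3/2}\varphi(ct)$. Therefore
$$(N*\rho*e_c)(t)=\sqrt c\int_{c(t-\tau)}^{c(t-\tau)+c\Delta}\varphi(r)\,dr.\tag{15}$$

In Sections 7.1–7.3 we assume $|\eta|\le H$ for an arbitrary fixed $H$. The symbols $O$ and $o$ refer to $c\to\infty$ and are uniform in such $\eta$. Section 7.4 removes this restriction.

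### 7.1 Localization of the failure time

By (13), $\|\rho\|_\lambda=O(c^{-1/2})$. Since $\psi$ has bounded variation, $\|w\|_\lambda$ and $G_D-G$ are $O(c^{-3/2})$. With $\delta_0$ the Dirac mass, (6) becomes
$$q=Ge_c+G\rho*e_c+m*e_c,\qquad\|m\|_\lambda=O(c^{-1}),\tag{16}$$
where
$$m=(G_D-G)(\delta_0+\rho)+G_D\sum_{n\ge2}\rho^{*n}+w*\sum_{n\ge0}\rho^{*n}.$$

**Lemma 2.** *For large $c$, any failure time lies in $I_c=[2\tau-c^{-1/2},\,2\tau+c^{-1/2}]$.*

*Proof.* On $[0,1/c]$ we have $\rho*e_c=0$, so $q\ge Gc/e-O(1)>0$. Hence $t_{\rm f}\ge\tau+1/c$. For $t\ge1/c$, (12) gives $e^{\lambda t}Y(t)\ge1/\ell$. It also gives $\sup_te^{\lambda t}Y(t)=O(\sqrt c)$. Thus, by (16),
$$e^{\lambda t}(K_\ell*q)(t)\ge G/\ell-Ge^{\lambda t}|(\rho*Y)(t)|-O(c^{-1/2}),\qquad t\ge1/c.\tag{17}$$

If $t\le\tau-c^{-1/2}$, then $(\rho*Y)(t)=0$. If $t\ge\tau+c^{-1/2}$, split $\rho$ at $\tau+\frac12c^{-1/2}$. In the convolution with the earlier part, $Y$ is evaluated only at times $\sigma\ge\frac12c^{-1/2}$, where $e^{\lambda\sigma}Y(\sigma)=O(c^{1/4})$ by (12). This part contributes $O(c^{-1/4})$ to (17). The later part has norm $O(e^{-\sqrt c/4})$ and contributes $o(1)$.

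Hence $(K_\ell*q)(t)>0$ whenever $t\ge1/c$ and $|t-\tau|\ge c^{-1/2}$. On the other hand, Lemma 1(b) gives $(K_\ell*q)(t_{\rm f}-\tau)\le u(0,t_{\rm f})=0$. ∎

### 7.2 Boundary temperature during the echo

**Lemma 3.** *The limit $\theta$ exists, and $\theta\ge GK_{s_0}(\tau)$. Uniformly for $t\in I_c$, with $t\le t_{\rm f}$ if the solution is not valid,*
$$u(0,t)=\theta+G\eta\,\varphi(c(t-2\tau))+o(1).\tag{18}$$

*Proof.* **(i) Linear part.** The function $\varphi$ is bounded and uniformly continuous, and $c\Delta\to0$. Thus (15), (16) and (A1) give
$$(N*q)(t)=G(N*e_c)(t)+G\eta\,\varphi(c(t-\tau))+o(1),\tag{19}$$
uniformly in $t\ge0$. Take $L=\infty$ in (8) and drop the last term. By (19) and (A1), until failure,
$$0\le u(0,t)\le C(t-\tau)^{-1/2},\qquad\tau<t\le3\tau.\tag{20}$$

**(ii) Convergence of the interface.** We use the classical $H^{-1}$ estimate for the Stefan problem (cf. [17]). Put $Q(x,t)=\int_x^{s(t)}(1+u)\,dy$, and extend $Q$ and $u$ by zero for $x>s(t)$. Then $Q_t=-u_x$ and $Q(0,t)=E(t)$.

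Take two solutions with gains $c\le c'$, each with $|\eta|\le H$, and a time $t\le3\tau$ up to which both are nonnegative. They coincide on $[0,\tau]$. Denote differences by tildes. Since $Q_x=-(1+u)\mathbf 1_{x<s}$ and $u\ge0$, we have $\tilde Q_x\tilde u\le0$ pointwise. Hence
$$\frac12\frac d{dt}\int_0^\infty\tilde Q^2dx=\tilde E\,\tilde u(0,t)+\int_0^\infty\tilde Q_x\tilde u\,dx\le|\tilde E|\,|\tilde u(0,t)|.$$
By (16), $|\tilde E(t)|\le Ge^{-c(t-\tau)}+O(c^{-1/2})$ for $t>\tau$. Between the two interfaces, $|\tilde Q|$ is at least the distance to the outer one. Together with (20), this gives
$$\tfrac13|\tilde s(t)|^3\le\int_0^\infty\tilde Q^2dx=O(c^{-1/2}).$$
The solutions with $D=\tau$ have $q=Ge_c$ and are valid. Their interfaces therefore converge uniformly on $[0,3\tau]$ to a continuous function $s^\infty\ge s_0$. Every other solution satisfies $|s-s^\infty|=O(c^{-1/6})$ on $[0,3\tau]$ until failure.

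**(iii) Expansion.** Integrating by parts in the last term of (8), we write $u(0,t)=(N*q)(t-\tau)+B[s](t)$, where
$$B[s](t)=(N*f_0)(t)+\int_0^{s_0}\Gamma_\infty(x,t)u_0\,dx-\int_0^t\!\int_{s_0}^{s(\sigma)}\partial_t\Gamma_\infty(x,t-\sigma)\,dx\,d\sigma.$$
The kernel $\partial_t\Gamma_\infty$ is bounded and continuous for $x\ge s_0$. By (ii), $B[s](t)=B[s^\infty](2\tau)+o(1)$ for the times in question. By (A2), $(N*e_c)(t-\tau)=N(\tau)+o(1)$ on $I_c$. Thus (19) gives (18) with
$$\theta=GN(\tau)+B[s^\infty](2\tau).$$
The case $\eta=0$, $t=2\tau$ shows that $u^c(0,2\tau)\to\theta$. Finally, Lemma 1(b) gives $u^c(0,2\tau)\ge G(K_{s_0}*e_c)(\tau)$, which tends to $GK_{s_0}(\tau)$. ∎

### 7.3 The two thresholds

Suppose that $-A_{\rm o}+\varepsilon\le\eta\le A_{\rm u}-\varepsilon$. Then $\theta+G\eta\varphi\ge G\varepsilon\kappa_{\rm u}$ everywhere. For large $c$, Lemmas 2 and 3 would give $u(0,t_{\rm f})>0$ at any failure time. Hence the solution is valid.

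Suppose that $\eta\ge A_{\rm u}+\varepsilon$, and let $r$ minimize $\varphi$. If the solution were valid, (18) would give
$$u(0,2\tau+r/c)\le-G\varepsilon\kappa_{\rm u}+o(1)<0,$$
a contradiction. If $\eta\le-A_{\rm o}-\varepsilon$, the same argument applies with a maximizer of $\varphi$.

### 7.4 Exclusion of larger mismatches

It remains to show that no sequence of valid solutions has $c\to\infty$ and $|\eta|\to\infty$. Suppose that there is one.

**(i) The estimates satisfy $\liminf D\ge\tau$.** Otherwise $D\to D_*\in[0,\tau)$ along a subsequence. Let $w_*$ be the function $w$ for $D=D_*$. Passing to the limit in (7) and (11) gives
$$|G_{D_*}+\hat w_*(p)|\le C(1+|p|)\,|\chi_*(p)|,\qquad\chi_*(p)=1-e^{-pD_*}+e^{-p\tau},\tag{21}$$
for $\operatorname{Re}p\ge0$. As $|p|\to\infty$ in this half-plane, the left side tends to $G_{D_*}>0$. If $D_*=0$, then $\chi_*=e^{-p\tau}$, and (21) fails for large real $p$. If $D_*>0$, it suffices to find arbitrarily large zeros of $\chi_*$ in $\operatorname{Re}p\ge0$.

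- If $D_*=jd$ and $\tau=nd$ with integers $0<j<n$, then $\chi_*=1-z^j+z^n$ with $z=e^{-pd}$. The product of the roots has modulus one, so some root satisfies $0<|z|\le1$. It gives the required zeros.
- If $D_*/\tau$ is irrational, Kronecker's theorem gives $\omega_n\to\infty$ with $e^{-i\omega_nD_*}\to1$ and $e^{-i\omega_n\tau}\to-1$. Then $\chi_*(p+i\omega_n)\to1-e^{-pD_*}-e^{-p\tau}$ locally uniformly. The limit has a positive real zero, and Hurwitz's theorem gives the required zeros.

**(ii) The parameter $\eta$ is bounded.** By (i), we may assume $D\ge3\tau/4$. On $[0,3\tau/2]$ we then have $h=e_c+\rho*e_c$, whose $L^1$ norm there is at most 3. Since $|w|\le\sup\psi$, the function $N*w*h$ is uniformly bounded on that interval.

Apply (8) with $L=\infty$ at time $2\tau+r/c$, and drop its last term. Validity, (15), (A1) and $G_D\ge G_\infty>0$ give
$$\sqrt c\int_r^{r+c\Delta}\varphi\ge-C,\qquad0\le r\le c\tau/2,$$
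with $C$ independent of $c$ and $D$.

If $\Delta<0$, take $r=1$. By (5), $\varphi\ge0$ on $(-\infty,1]$ and $\varphi(1)>0$. If $\Delta>0$, take a fixed $r$ such that $\varphi<0$ on $[r,\infty)$, which exists by Appendix A. In both cases the integral is at most $-C'\min\{1,c|\Delta|\}$, with a constant $C'>0$. Hence $\min\{\sqrt c,|\eta|\}\le C/C'$, a contradiction. This completes the proof of Theorem 2. ∎

## 8 Relation between Model Validity and Positivity of the Input

Put $a=cD$ and $b=c\tau$. Let
$$Z(t)=\sum_{0\le n\le t/b}\frac{(-e^b)^n(t-nb)^n}{n!},$$
which solves $\dot Z(t)=-e^bZ(t-b)$ with $Z(0)=1$ and zero history. Define
$$a_-=\min_{\mu>1}\frac1\mu\ln\max\{1,\,e^{\mu b}+1-\mu\},\qquad a_+=\inf\{t>0:Z(t)=0\}\in(b,\infty].$$
The minimum is attained, because the function being minimized is less than $b$ and tends to $b$ at both ends of $(1,\infty)$.

**Theorem 3.** *Let $c>0$, $\tau>0$ and $D\ge0$. The following are equivalent:*

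1. *the solution is valid for all admissible data with $\psi=0$;*
2. *$h\ge0$, that is, the input is nonnegative when $\psi=0$;*
3. *$a_-\le cD\le a_+$.*

*Moreover,*
$$b-a_-<e^{-b}\le a_+-b.\tag{22}$$
*The second inequality is an equality when $be^b\ge1$, and $a_+=\infty$ exactly when $be^b\le1/e$. As $b\to\infty$, $b-a_-\sim e^{-b-1}/b$.*

**Corollary 1.** *Fix $\tau$ and admissible data with $\psi=0$. Let $\bar c(\Delta)$ be the largest number such that every gain in $(0,\bar c)$ gives a valid solution. Define $\bar c_{\rm pos}(\Delta)$ likewise for the property $q\ge0$. Then $\bar c_{\rm pos}\sim\tau^{-1}\ln(1/|\Delta|)$ as $\Delta\to0$, while*
$$\bar c\sim(A_{\rm u}/\Delta)^{2/3}\quad(\Delta\downarrow0),\qquad\bar c\sim(A_{\rm o}/|\Delta|)^{2/3}\quad(\Delta\uparrow0).$$

The rest of this section proves both statements. The kernel $K_\ell(t)/\ell=\ell^{-2}K_1(t/\ell^2)$ is positive with integral one, so it is an approximate identity as $\ell\to0$. Statements 1 and 2 are therefore equivalent by Theorem 1(b).

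Write $h(t)=cX(ct)$. Then
$$\dot X(t)=-X(t)+X(t-a)-X(t-b),\qquad X(0)=1,$$
with zero history. If $a=b$, then $X=e^{-t}>0$.

### 8.1 Underestimated delay: $a<b$

This case follows the classical link between nonoscillation and real characteristic roots [11, 12]. Let $g(\mu)=1-\mu-e^{\mu a}+e^{\mu b}$, which is positive for $\mu\le1$. By the definition of $a_-$, the function $g$ has a real zero exactly when $a\ge a_-$.

If $g(\mu)=0$, then $\mu>1$. Differentiation shows that $y=e^{\mu t}X$ satisfies
$$y(t)=1+(\mu-1)\int_{t-a}^ty+e^{\mu b}\int_{t-b}^{t-a}y.$$
This Volterra equation has a nonnegative kernel, so $y\ge1$.

If $g$ has no real zero and $X\ge0$, Landau's theorem gives $\int_0^\infty e^{\mu t}X\,dt=1/g(\mu)$ for every real $\mu$. The left side is positive and increasing, while the right side tends to zero as $\mu\to\infty$. This is impossible.

### 8.2 Overestimated delay: $a>b$

Here $g$ always has a zero in $(0,1)$, so real roots do not decide positivity. Put $P=e^b$. The function $y=e^tX$ solves $\dot y=-Py(t-b)+e^ay(t-a)$, and it equals $Z$ on $[0,a]$. If $a_+<\infty$, then $\dot Z(a_+)=-PZ(a_+-b)<0$. Hence $X$ changes sign when $a>a_+$.

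Let $a<a_+$. Define $z$, with zero history, by
$$z(t)=1-P\int_{t-a}^{t-b}z,\qquad t\ge0.$$
Then $z=Z>0$ on $[0,a]$. Suppose that $z$ has a first zero $t_0>a$. For $\sigma\in[0,a]$, the function $\zeta(\sigma)=z(t_0-a+\sigma)$ satisfies
$$\zeta(\sigma)+P\int_0^{(\sigma-b)_+}\zeta=1-\gamma(\sigma),\qquad\gamma(\sigma)=P\int_{t_0-2a+\sigma}^{t_0-a+\min\{\sigma-b,0\}}z .$$
Here $\gamma\ge0$ and $\gamma(a)=0$. The resolvent kernel of this Volterra equation is $\dot Z=-PZ(\cdot-b)$. Therefore
$$z(t_0)=\zeta(a)=Z(a)-\gamma(a)+P\int_0^{a-b}Z(a-b-r)\gamma(r)\,dr\ge Z(a)>0,$$
a contradiction. Thus $z>0$ on $[0,\infty)$.

Since $\dot z=-Pz(t-b)+Pz(t-a)$, variation of constants gives
$$y=z+(e^a-P)\,z*y(\cdot-a).$$
Induction over intervals of length $a$ yields $y\ge z>0$. The case $a=a_+<\infty$ follows by continuous dependence on $a$. Statements 2 and 3 are therefore equivalent.

### 8.3 Comparison of the margins

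Before its first zero, $Z\le1$, so $Z(t)\ge1-e^b(t-b)$ for $b\le t\le a_+$. Equality holds on $[b,2b]$. This gives the second inequality in (22) and its equality case. It is classical that $Z$ stays positive exactly when $be^b\le1/e$ [11, 12].

Let $a=a_-$, $\delta=b-a$ and $g(\mu)=0$. By Jensen's inequality,
$$1-\frac1\mu=\int_a^be^{\mu r}dr\ge\delta e^{\mu(b-\delta/2)}.$$
As $\delta\le b$, this shows $\delta<1$. If $\mu\ge2$, the exponent is at least $b$, so $\delta e^b<1$. If $\mu<2$, then $\delta e^b\le\frac12e^{1/2}<1$. This proves (22).

For large $b$,
$$b-a_-=\max_{\mu>1}\Big[-\frac1\mu\ln\big(1-(\mu-1)e^{-\mu b}\big)\Big].$$
We have $(\mu-1)e^{-\mu b}\le e^{-b-1}/b$, with equality at $\mu=1+1/b$. Hence $b-a_-\sim e^{-b-1}/b$, which completes the proof of Theorem 3. ∎

*Proof of Corollary 1.* Taking $\mu=2$ gives $b-a_-\ge\min\{b,e^{-2b}/2\}$. With (22), both positivity margins, $(b-a_-)/c$ and $(a_+-b)/c$, are therefore bounded away from zero on bounded sets of gains. Both equal $e^{-c\tau(1+o(1))}$ as $c\to\infty$. This gives the asymptotics of $\bar c_{\rm pos}$. It also shows that every gain $c\le c_\varepsilon$ gives a valid solution once $|\Delta|$ is small. Theorem 2 applies to the remaining gains, and $\varepsilon$ is arbitrary. ∎

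## 9 Numerical Example

We evaluate the formulas for the zinc strip of [1], with $\alpha=4.532\times10^{-5}\ {\rm m^2/s}$, an initial layer of $0.1$ m, $\tau=60$ s and $c=0.1\ {\rm s^{-1}}$. Unlike [1], we take zero past input. Then $b=6$, $\ell=14.85\ {\rm s^{1/2}}$ and $\lambda=0.01118\ {\rm s^{-1}}$. For $|\Delta|\le0.6$ s, the left side of (14) is below $0.26$ and the right side is above $0.28$.

| Property | Tolerated underestimation | Tolerated overestimation |
|---|---|---|
| Nonnegative input (Theorem 3, sharp) | 0.0013 s | 0.025 s |
| Model validity (Proposition 1, sufficient) | at least 0.6 s | at least 0.6 s |

At this gain, an argument through positivity of the input understates the two margins by factors of at least 450 and 24.

## 10 Conclusions

For fixed admissible data and plant delay, the delay compensated controller keeps the liquid above the melting temperature under mismatches of order $c^{-3/2}$, with sharp constants as $c\to\infty$. For zero past input, the input stays nonnegative only under exponentially small mismatches, and the two requirements favor opposite signs of the mismatch. The advice in [1] to overestimate the delay thus suits a heater that cannot cool, or a very thin liquid layer. At high gain, with an actuator that can briefly extract heat, underestimation is the safer error. Time-varying delays and input saturation are not covered here.

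## Appendix A: Properties of $\varphi$

Let $F(y)=e^{-y^2}\int_0^ye^{\xi^2}d\xi$ be Dawson's integral. For $y\ge0$ it satisfies $F'=1-2yF$ and $0\le F\le0.542$, and as $y\to\infty$,
$$F(y)=\frac1{2y}+\frac1{4y^3}+\frac3{8y^5}+O(y^{-7});$$
see [18, Ch. 7]. Also $yF(y)\le y\int_0^ye^{-y(y-\xi)}d\xi<1$. A substitution gives
$$(N*e_c)(t)=2\sqrt{c/\pi}\,F(\sqrt{ct})\le\min\Big\{\frac{2\sqrt c}3,\frac2{\sqrt{\pi t}}\Big\}.\tag{A1}$$
The expansion of $F$ then shows that
$$N*e_c\to N\quad\text{uniformly on }[\tau/2,\infty)\text{ as }c\to\infty.\tag{A2}$$

Differentiating the identity in (A1) with respect to $c$ at $c=1$ gives
$$\varphi(y^2)=\Phi(y)/\sqrt\pi,\qquad\Phi(y)=y+(1-2y^2)F(y).$$
Thus $\Phi(0)=0$ and $\Phi(y)=-1/(2y^3)+O(y^{-5})$ at infinity. It follows that $\varphi$ is bounded, uniformly continuous and eventually negative, and that it attains a negative minimum. At that minimum,
$$\Phi'(y)=2-2y^2+(4y^3-6y)F(y)=0,$$
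which gives
$$yF(y)=\frac{y^2-1}{2y^2-3},\qquad\Phi(y)=-\frac1{y(2y^2-3)}.$$
Negativity forces $y^2>3/2$, and then $yF<1$ forces $y^2>2$. Hence
$$-\min\Phi<1/\sqrt2=\Phi(1/\sqrt2)\le\max\Phi,$$
so $0<\kappa_{\rm u}<\kappa_{\rm o}$. Numerically, $\max\Phi\approx0.7330$ at $y\approx0.596$, and $\min\Phi\approx-0.1100$ at $y\approx1.956$.
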